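# Identification and estimation of multiple networks in heterogeneous subgroups from binary and ordinal data

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62H30; secondary 62H12, 62H22

*Keywords:* Heterogeneity analysis; Identifiability; Latent Gaussian graphical models; Network estimation; Probit latent class models

## Abstract

Mixtures of thresholded Gaussian vectors describe subgroup-specific networks for discrete data and have been fitted for decades. However, it has been unclear whether a contingency table determines the subgroups and their networks at all. In this article, we show that counting parameters gives essentially the full answer. For a table with $N$ cells, at least four variables, and $D$ parameters per subgroup, a mixture of $K$ subgroups is globally identifiable at almost every parameter if $K\le N/D-2D$, and at almost none if $K>N/D$. For arbitrary sparse graphs, the true networks are almost always the unique sparsest explanation of the data, and penalized likelihood has the oracle property. In high dimensions, generic parameters on only $4K+20$ variables identify all the other parameters, whatever their values. All latent correlations can then be estimated at the optimal rate $\sqrt{\ln p/n}$ from one bit per measurement, however strongly the subgroups overlap.

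## 1. Introduction

Molecular networks often differ among subgroups of patients, and the subgroup labels are usually not observed. Mixtures of Gaussian graphical models are the standard tool for this situation [9,11]. Qin, Hu, Ma and Wu [16] develop a scale-invariant, column-wise approach aimed at dimensions that grow exponentially with the sample size. They close by pointing to two further targets: mixtures with non-Gaussian margins, and measurements such as mutations, which are binary.

The latent Gaussian model covers both targets, by treating each measurement as an unknown monotone function of a Gaussian variable. Its theory is well developed for one population, with continuous [13] or discrete [8,10] data, and methods are available for known subgroups [12]. With unknown subgroups, models of this kind go back to Everitt [7]. They are used for clustering [14,17] and, as probit latent class models, for evaluating dependent diagnostic tests [20,21].

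However, their identifiability from discrete data has not been settled. Gaussian mixtures are identifiable because distinct Gaussian densities are linearly independent [22]. This cannot hold for a continuous family of distributions on a finite table. The tensor method of [2] needs conditionally independent blocks of variables. The result of [14] needs a Gaussian or Poisson coordinate, and the parameter count in [17] is only a necessary condition. For purely discrete data with unrestricted latent correlations, we know of no earlier sufficient condition for global identifiability, even with two subgroups.

In this study, we prove that the parameter count is sufficient apart from a lower-order term. For example, twenty binary variables generically identify up to 4547 subgroups, each with its own unrestricted network, and they cannot identify 4970. We also treat sparse networks, about which a generic statement for the unrestricted model says nothing. Finally, we confine the genericity requirement to a block of variables whose size does not depend on the dimension. This yields optimal high-dimensional rates for binary, ordinal, count, zero-inflated and continuous data, without requiring that subjects can be classified accurately.

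The proofs build on two ideas from algebraic geometry. One is the contact-locus argument and its Hessian criterion [5,6]. The other is a dimension-growth argument of Ådlandsvik [1], in the form developed by Taveira Blomenhofer and Casarotti [19] for varieties with a large symmetry group. For empty graphs, these methods already give near-optimal results [3,19]. The present model is neither algebraic nor invariant under such a group. We carry the first argument over to analytic models, and we show that the missing symmetry reappears in the Zariski closure of the tangent spaces at independence. The high-dimensional result uses a dimension count in the spirit of [18].

## 2. Methods

Consider $n$ independent copies of $X=(X_1,\dots,X_p)$, where $X_j\in\{1,\dots,c_j\}$ and $c_j\ge2$. A subject belongs to subgroup $k\in\{1,\dots,K\}$ with probability $\pi_k>0$. In that subgroup,

$$Z\sim\mathcal N_p(0,R_k),\qquad X_j=a\iff\tau_{k,j,a-1}<Z_j\le\tau_{k,j,a}.\tag{1}$$

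Here $R_k$ is a positive definite correlation matrix, and $-\infty=\tau_{k,j,0}<\dots<\tau_{k,j,c_j}=\infty$. Write $\theta_k=(\tau_k,R_k)$ and $\psi=(\pi_k,\theta_k)_{k\le K}$. The network $E(\theta_k)$ consists of the pairs at which $\Omega_k=R_k^{-1}$ has a nonzero off-diagonal entry.

For fixed $p$, let $\ell_n$ be the multinomial log-likelihood. Let $\hat\psi$ maximize

$$\ell_n(\psi)-\frac{\ln n}{2}\sum_{k=1}^K|E(\theta_k)|\tag{2}$$

over a compact parameter set that is invariant under relabeling and contains the true value $\psi^0$ in its interior.

For large $p$, we use only the indicators $Y_j=I\{X_j\le x_j\}$ at fixed cut points $x_j$. They follow (1) with $c_j=2$ and a single threshold $\tau_{k,j}$. This remains true whenever $X_j$ is an arbitrary subgroup-specific nondecreasing function of $Z_j$, provided that $Y_j$ is nondegenerate in each subgroup. Hence the data need not be discrete.

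Let $m_S(\psi)=Pr(Y_j=1\text{ for all }j\in S)$, with sample frequency $\hat m_S$. For $\lambda\in(0,1)$, let $\mathcal P_\lambda$ be the set of parameters with $|\tau_{k,j}|\le1/\lambda$ and $\lambda_{\min}(R_k)\ge\lambda$, where zero weights are allowed. With $q=4K+20$, define

$$\tilde\psi\in\arg\min_{\psi\in\mathcal P_\lambda}\ \max_{|S|\le q+2}|m_S(\psi)-\hat m_S|.\tag{3}$$

Networks are then obtained as in [4]. Given a degree bound $s_0$ and a tuning parameter $\varepsilon$, put $M=\sqrt{s_0+1}/\lambda$. The $j$th column of $\tilde\Omega_k$ minimizes $\|\omega\|_1$ subject to $\|\tilde R_k\omega-e_j\|_\infty\le M\varepsilon$. The set $\tilde E_k$ collects the pairs with an entry larger than $2M^2\varepsilon$ in absolute value.

### 2.1. Computation

Both objectives are nonconvex, and our results concern their global optimizers. Estimator (3) does not require knowledge of the set $A$ in Theorem 3 below. If $A$ is known, (3) can instead be solved separately on each set $A\cup\{i,j\}$, with labels matched through the fitted parameters on $A$. The proof of Theorem 3 gives the same rate for this version. It consists of $O(p^2)$ parallel problems whose dimension depends only on $K$.

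## 3. Statistical properties

For a graph $E$, let $\Theta_E=\{\theta:E(\theta)\subset E\}$. As coordinates, we use the thresholds and the partial correlations on $E$. In these coordinates, $\Theta_E$ is an open convex set of dimension $D_E-1$, where

$$D_E=1+\sum_{j=1}^p(c_j-1)+|E|.$$

Let $\mathcal M(E_1,\dots,E_K)$ be the set of $\psi$ with $\theta_k\in\Theta_{E_k}$ for all $k$. "Almost every" refers to Lebesgue measure on this set. Put $N=\prod_jc_j$ and $D=D_{E_1\cup\dots\cup E_K}$. Let $\mathrm{dist}(\psi,\psi')$ be the largest absolute difference between corresponding weights, thresholds and correlations, minimized over relabelings. Finally, $\psi_A$ denotes the parameter of the marginal model for the variables in $A$.

**Assumption 1.** $p\ge4$ and $(K+2D)D\le N$.

**Assumption 2.** The true parameter $\psi^0$ of $Y$ belongs to $\mathcal P_\lambda$.

**Assumption 3.** Each true network has degree at most $s_0$, and the nonzero off-diagonal entries of $\Omega_k^0$ are at least $\kappa$ in absolute value.

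Assumption 1 involves only the size of the table and the number of edges. Assumptions 2 and 3 are of the kind used for a single latent network [8]. None of the three requires the subgroups to be well separated.

**Theorem 1.** *Let $E_1,\dots,E_K$ be arbitrary graphs.*

*(i) Under Assumption 1, almost every $\psi\in\mathcal M(E_1,\dots,E_K)$ has the following two properties. The Fisher information of this model is nonsingular at $\psi$. Every mixture with at most $K$ subgroups, at most $\sum_k|E_k|$ edges in total, and the same distribution of $X$ is a relabeling of $\psi$.*

*(ii) If $\sum_kD_{E_k}>N$, almost every $\psi\in\mathcal M(E_1,\dots,E_K)$ shares its distribution with a continuum of other parameters in this model.*

*In particular, for complete graphs and $p\ge4$, almost every mixture is identifiable among all mixtures with at most $K$ subgroups if $K\le N/D-2D$, and almost none is if $K>N/D$.*

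**Theorem 2.** *Under Assumption 1, the following holds for almost every $\psi^0\in\mathcal M(E_1,\dots,E_K)$ as $n\to\infty$. After relabeling, $Pr\{E(\hat\theta_k)=E_k\text{ for all }k\}\to1$. Moreover, $\sqrt n(\hat\psi-\psi^0)$ is asymptotically centered normal, with covariance equal to the inverse Fisher information of the model with known graphs.*

**Theorem 3.** *Let $q=4K+20$. There is a Lebesgue null set $\mathcal N$ of $K$-subgroup parameters for $q$ binary variables with the following property. Suppose that $p\ge q+2$ and that $\psi^0_A\notin\mathcal N$ for some set $A$ of $q$ variables. Then the following statements hold, whatever the remaining thresholds and correlations are.*

*(i) Every mixture with at most $K$ subgroups and the same distribution of $Y$ is a relabeling of $\psi^0$.*

*(ii) Under Assumption 2, there is a constant $C$, depending only on $\psi^0_A$ and $\lambda$, such that*

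$$\mathrm{dist}(\psi,\psi^0)\le C\max_{|S|\le q+2}|m_S(\psi)-m_S(\psi^0)|\quad\text{for all }\psi\in\mathcal P_\lambda.\tag{4}$$

*Consequently, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\mathrm{dist}(\tilde\psi,\psi^0)\le\varepsilon_n:=C\sqrt{2\{(q+2)\ln p+\ln(2/\alpha)\}/n}.$$

*(iii) Under Assumptions 2 and 3, if $\varepsilon_n\le\varepsilon<\kappa/(4M^2)$, then on the same event $\tilde E_1,\dots,\tilde E_K$ are the true networks up to relabeling.*

Section 6 contains the proofs.

**Remark 1.** For binary variables and complete graphs, $N=2^p$ and $D=1+p(p+1)/2$. Among the values of $K$ allowed by the parameter count, the proportion left undecided by Theorem 1 is $O(p^42^{-p})$. For large $K$, the least number of binary variables that generically identifies $K$ subgroups therefore exceeds the counting bound by at most one.

**Remark 2.** The rate in Theorem 3 is optimal in $(n,p)$ for $p\ge2q$ and $\ln p\le n$, even if the labels and $Z$ are observed. Fix $\psi_A^0$. Let the other variables have zero thresholds and be independent of each other and of the block $A$, except for one unknown pair among them with correlation $c\sqrt{\ln p/n}$. The Kullback–Leibler divergences between these samples are $O(c^2\ln p)$, so Fano's inequality applies for small $c$.

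## 4. Examples

**Example 1 (exceptional parameters exist for every $p$).** Let the subgroups differ only in the correlation $\rho_k$ of one isolated pair of binary variables with zero thresholds. For this pair,

$$Pr(Y_1=Y_2=1)=\frac14+\frac1{2\pi}\sum_k\pi_k\arcsin\rho_k.$$

With two equal weights and $\rho_1=-\rho_2$, the edge is invisible. Thus the null sets in Theorems 1 and 3 cannot be removed.

**Example 2 (small tables).** Suppose that no $E_k$ is a spanning star, that is, a graph joining one node to all the others and having no further edge. For $K\ge2$, Assumption 1 can then be replaced by the existence of $K$ words in $\prod_j\{1,\dots,c_j\}$ at pairwise Hamming distance at least six. In particular, six binary variables generically identify two subgroups with unrestricted correlations. Four do not, by Theorem 1(ii).

**Example 3 (sparse networks in Theorem 3).** Suppose that each $E_k$ contains $q$ disjoint connected subgraphs, one through each node of $A$, and that any two of them are joined by an edge. This holds if $A$ is a clique, and it is also possible with maximum degree three. Then $\psi_A\notin\mathcal N$ for almost every $\psi\in\mathcal M(E_1,\dots,E_K)$. Such sparse mixtures are therefore identifiable even against denser competitors.

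Examples 2 and 3 are verified at the end of Section 6.

## 5. Discussion

For generic parameters, unknown labels and discretization together restrict the identification of multiple networks very little beyond what the size of the table dictates. A block of fixed size suffices to retain the usual high-dimensional rate, and the subgroups may share any amount of structure outside that block.

Several questions remain open. Theorem 1 leaves $2D$ values of $K$ undecided for complete graphs. For sparse graphs outside Example 3, such as forests, it does not exclude competitors with more edges. The constant in Theorem 3 is not explicit, and it must deteriorate as the subgroups merge. We also give no practical algorithm with a guarantee of global convergence.

## 6. Technical details

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use Plackett's identity [15]: for distinct $b,c\in S$,

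$$\frac{\partial Pr(Z_S\le t_S)}{\partial R_{bc}}=\frac{\partial^2Pr(Z_S\le t_S)}{\partial t_b\,\partial t_c}=\phi_{bc}(t_b,t_c)\,Pr\big(Z_{S\setminus\{b,c\}}\le t_{S\setminus\{b,c\}}\mid Z_b=t_b,Z_c=t_c\big),\tag{5}$$

where $\phi_{bc}$ is the density of $(Z_b,Z_c)$. We also use the fact that a nonzero real analytic function on a connected open set vanishes only on a null set.

Put $V_j=\mathbb R^{c_j}$ and $V=V_1\otimes\dots\otimes V_p$. Represent one subgroup by the array $P(\theta)\in V$ with entries $Pr(X_1\le a_1,\dots,X_p\le a_p)$. This array is real analytic in $\theta$, and its last entry is 1. Its univariate margins determine the thresholds, and by (5) its bivariate margins then determine $R$. The same reasoning applies to derivatives. Hence $P$ is injective, and the span $T_E(\theta)$ of $P(\theta)$ and its first derivatives within $\Theta_E$ has dimension $D_E$.

Let $F(\psi)=\sum_k\pi_kP(\theta_k)$. In the proof of Theorem 1, the weights range over $(0,\infty)^K$. This changes nothing, because the last entry of $F$ is $\sum_k\pi_k$ and the assertions are invariant under rescaling the weights. The image of $dF$ is then $T_1+\dots+T_K$, where $T_k=T_{E_k}(\theta_k)$.

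Call $(\theta_1,\dots,\theta_K)$, and any $\psi$ with these components, *regular* if

- (a) the sum $T_1+\dots+T_K$ is direct, and
- (b) for each $k$ and each direction $\xi\ne0$ in $\Theta_{E_k}$, some direction $\eta$ in $\Theta_{E_k}$ satisfies $\partial_\xi\partial_\eta P(\theta_k)\notin T_1+\dots+T_K$.

Condition (b) does not depend on the coordinates, since a change of coordinates alters second derivatives only by first derivatives.

**Lemma 1.** *For $p\ge4$ and every graph $E$, there is $\theta\in\Theta_E$ such that each $\xi\ne0$ admits an $\eta$ with $\partial_\xi\partial_\eta P(\theta)\notin T_E(\theta)$.*

**Proof.** Set

$$v_j=(\Phi(\tau_{j,1}),\dots,\Phi(\tau_{j,c_j-1}),1),\qquad w_j=(\phi(\tau_{j,1}),\dots,\phi(\tau_{j,c_j-1}),0).\tag{6}$$

Let $V_j^\circ$ consist of the vectors with last entry zero. Then $V=\bigoplus_SV_S$, where $V_S$ has the factor $V_j^\circ$ for $j\in S$ and the factor $\mathbb Rv_j$ otherwise. We omit the factors $v_j$ from the notation. At $R=I$, we have $P=v_1\otimes\dots\otimes v_p$, and correlations agree with partial correlations to first order. By (5),

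$$T_E(\tau,I)=V_\emptyset\oplus\bigoplus_jV_{\{j\}}\oplus\bigoplus_{\{i,j\}\in E}\mathbb R\,w_i\otimes w_j.\tag{7}$$

First suppose that $E$ is not a spanning star, and take $R=I$. If $\xi$ has a nonzero coordinate $\xi_{ij}$ on an edge, let $\eta$ move one threshold of some $l\notin\{i,j\}$. The $V_{\{i,j,l\}}$ component of $\partial_\xi\partial_\eta P$ is then $\xi_{ij}w_i\otimes w_j\otimes\partial_\eta v_l\ne0$.

Otherwise $\xi$ moves only thresholds, and $\partial_\xi v_j\ne0$ for some $j$. If an edge $\{i,l\}$ avoids $j$, let $\eta$ move that edge. This gives the nonzero component $\partial_\xi v_j\otimes w_i\otimes w_l$. If no edge avoids $j$, some $l\ne j$ is not adjacent to $j$, and moving a threshold of $l$ gives a nonzero $V_{\{j,l\}}$ component. In each case, (7) shows that the second derivative lies outside $T_E$.

Now let $E$ be the spanning star with center 1. Use the coordinates $r_l=R_{1l}$, so that $R_{lm}=r_lr_m$ for distinct leaves. Take $r_2=\rho\ne0$, $r_l=0$ for $l\ge3$, and $\tau_{1,1}\ne\rho\tau_{2,1}$. Then $P=Q\otimes v_3\otimes\dots\otimes v_p$, where $Q$ is the array of $(X_1,X_2)$. Let the direction $\zeta$ raise all thresholds of variable 1 at rate 1 and those of variable 2 at rate $\rho$. By (5), $\partial P/\partial r_l=\partial_\zeta Q\otimes w_l$ for $l\ge3$.

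Decompose only the factors $l\ge3$. A vector in $T_E$ has no component with $|S|\ge2$, and its $\{l\}$ component lies in $\mathrm{span}\{Q,\partial_\zeta Q\}\otimes V_l^\circ$. If $\xi$ moves $r_l$ or a threshold of some $l\ge3$, then $\partial_\xi P$ has a nonzero $\{l\}$ component. Differentiating in a threshold of another $m\ge3$ gives a nonzero $\{l,m\}$ component.

If $\xi$ moves only the parameters of $Q$, a threshold of variable 3 serves as $\eta$ unless $\partial_\xi Q\in\mathrm{span}\{Q,\partial_\zeta Q\}$. In that case $\xi$ is a multiple of $\zeta$, and the direction of $r_3$ serves unless $\partial_\zeta^2Q=c\,\partial_\zeta Q$ for some $c$. The two univariate margins would then give $c=-\tau_{1,1}=-\rho\tau_{2,1}$, which was excluded. $\square$

In the next two lemmas, $E=E_1\cup\dots\cup E_K$. For *arbitrary* vectors $z=(v_j,w_j)_{j\le p}\in\prod_jV_j^2$, let $U(z)$ be spanned by the following modifications of $v_1\otimes\dots\otimes v_p$: replace one factor by any vector, or replace $v_i,v_j$ by $w_i,w_j$ for an edge $\{i,j\}\in E$. Then $\dim U(z)\le D$, and $gU(z)=U(gz)$ for all $g\in\prod_jGL(V_j)$.

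Write $W_i=U(z_1)+\dots+U(z_i)$. A property holds *generically* if it holds for all $(z_1,\dots,z_i)$ outside a proper algebraic subset. All dimensions below are computed from ranks of polynomial matrices, so they are generically constant. The following lemma adapts the argument of [1,19].

**Lemma 2.** *(i) Let $T\subset V$ be a subspace, let $\dim H=f$, and let $G_1,\dots,G_r:H\to V$ be linear. Put $\Lambda(W)=\{\xi\in H:G_h\xi\in T+W\text{ for all }h\}$. If $\Lambda(W_k)\ne0$ generically, then for some $i\le k+f-1$ a fixed vector $\xi\ne0$ belongs to $\Lambda(W_i)$ generically.*

*(ii) If $H\subset V$ has dimension $f$ and $(k+f-1)D<N$, then $H\cap W_k=0$ generically.*

**Proof.** (i) The generic dimension $a_i$ of $\Lambda(W_i)$ is nondecreasing in $i$ and at most $f$. Since $a_k\ge1$, we have $a_i=a_{i+1}>0$ for some $i\in\{k,\dots,k+f-1\}$.

Take a generic sequence $z_1,\dots,z_{2i}$. Two neighboring windows of length $i$ lie in a common window of length $i+1$. By inclusion and equality of dimensions, all three windows give the same space $\Lambda$. Sliding the window shows that $(z_1,\dots,z_i)$ and $(z_{i+1},\dots,z_{2i})$ give the same space. Fixing the first block and varying the second proves (i).

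(ii) Otherwise, (i) with $T=0$ and the inclusion map gives a fixed $y\ne0$ that lies in $W_i$ generically, where $iD<N$. The operators in $\prod_jGL(V_j)$ span all linear operators on $V$, so there are $g_1,\dots,g_N$ in this group such that the vectors $g_hy$ span $V$. Generically, $y\in\sum_{l\le i}U(g_h^{-1}z_l)$ for every $h$, and hence $g_hy\in W_i$. Thus $W_i=V$, contradicting $\dim W_i\le iD$. $\square$

**Lemma 3.** *Under Assumption 1, the regular tuples form an open set of full measure in $\prod_k\Theta_{E_k}$.*

**Proof.** Fix $k$, and let $J$ have as columns all the $P(\theta_l)$ and their partial derivatives. Condition (a) and condition (b) for this $k$ together say that the linear map

$$(\xi,(u_\eta)_\eta)\mapsto(\partial_\xi\partial_\eta P(\theta_k)-Ju_\eta)_\eta$$

is injective, where $\eta$ runs over the coordinate directions. The matrix of this map is analytic. It therefore suffices to find one tuple at which it is injective.

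Choose $\theta_k$ by Lemma 1, and put $T=T_{E_k}(\theta_k)$. Apply Lemma 2(ii) inductively, with $H$ equal to a space $U(z_0)$ of dimension $D$. This gives $\dim W_{K-1}=(K-1)D$ generically. Applying it with $H=T$ gives $T\cap W_{K-1}=0$ generically.

Next let $\Lambda(W)=\{\xi:\partial_\xi\partial_\eta P(\theta_k)\in T+W\text{ for all }\eta\}$. Suppose that $\Lambda(W_{K-1})\ne0$ generically. By Lemma 2(i), with $f\le D-1$, a fixed $\xi\ne0$ lies in $\Lambda(W_i)$ generically for some $i\le K+D-3$. Choose $\eta$ such that $y=\partial_\xi\partial_\eta P(\theta_k)\notin T$. Then $T+\mathbb Ry$ has dimension at most $D+1$ and meets the generic $W_i$ nontrivially. This contradicts Lemma 2(ii), because $(i+D)D<N$. Hence, generically,

$$T+U(z_1)+\dots+U(z_{K-1})\ \text{ is direct, and }\ \Lambda(W_{K-1})=0.\tag{8}$$

It remains to realize (8) within the model. As $t\to-\infty$, we have $\Phi(t)^a\phi(t)^b\sim\phi(t)^{a+b}|t|^{-a}$. Distinct monomials thus have distinct orders, and $\Phi$ and $\phi$ are algebraically independent. If a polynomial in the nonconstant entries of (6) vanishes for all ordered thresholds, then it vanishes for all real thresholds by analyticity. Treating one threshold at a time shows that it is the zero polynomial.

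Consequently, the points $(\alpha_jv_j,\,w_j+\beta_jv_j)_{j\le p}$, with $(v_j,w_j)$ as in (6), $\alpha_j\ne0$ and $\beta_j\in\mathbb R$, are Zariski dense in $\prod_jV_j^2$. At each of them, $U(z)=T_E(\tau,I)$ by (7). So (8) holds for some $K-1$ spaces of the form $T_E(\tau_l,I)$, $l\ne k$. These spaces contain $T_{E_l}(\tau_l,I)$, and the choice $\theta_l=(\tau_l,I)$ completes the required tuple. $\square$

**Proof of Theorem 1.** At a regular point, $dF$ is injective. All cell probabilities are positive, so the Fisher information is nonsingular.

Let $\mathcal M=\mathcal M(E_1,\dots,E_K)$ have dimension $d$. There are finitely many competing models, so it suffices to treat one of them, $\mathcal M'$, with map $F'$. Its dimension is at most $d$, and equality requires exactly $K$ subgroups. By the area formula, the points of $\mathcal M'$ at which $dF'$ has rank below $d$ have an image of zero $d$-dimensional Hausdorff measure. Since $F$ is locally an embedding at regular points, these competitors affect only a null subset of $\mathcal M$. We may therefore assume that $\mathcal M'$ has $K$ subgroups and dimension $d$.

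Consider the pairs $(\psi,\psi')$ such that $\psi$ is regular, $dF'(\psi')$ is injective, $F(\psi)=F'(\psi')$, and $\psi'$ is not a relabeling of $\psi$. Each pair has a neighborhood $O\times O'$ with the following properties:

- $O$ is a ball of regular points.
- No point of $O'$ is a relabeling of a point of $O$.
- For some linear $\Pi:V\to\mathbb R^d$, the map $\Pi F'$ is an analytic diffeomorphism from $O'$ onto an open set containing $\Pi F(O)$.

Countably many such neighborhoods cover all the pairs. If (i) fails, then for one of them the analytic map $h=(\Pi F')^{-1}\circ\Pi F$ satisfies $F'\circ h=F$ on a set of positive measure, and hence on all of $O$. Since $dF$ is injective, $h$ is a local diffeomorphism. Comparing the images of the differentials at $\psi$ and $\psi'=h(\psi)$ gives

$$T_1\oplus\dots\oplus T_K=T_1'\oplus\dots\oplus T_K'.\tag{9}$$

Vary only the weight $\pi_l'$, at unit speed, and pull this curve back by $h$ to a curve $\psi(t)$. The right side of (9) stays constant. Thus $\partial_\eta P(\theta_k(t))$ remains in a fixed space, and so does its derivative $\partial_{\dot\theta_k}\partial_\eta P(\theta_k)$. Condition (b) forces $\dot\theta_k=0$ for all $k$. Differentiating $F=F'\circ h$ along the curve now gives $P(\theta_l')=\sum_k\dot\pi_kP(\theta_k)$. Hence, throughout $O$,

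$$P(\theta_l')=\sum_{k=1}^K\alpha_{lk}(\psi)P(\theta_k),\qquad l=1,\dots,K.\tag{10}$$

Both families of $K$ arrays are linearly independent. They therefore have a common span $L$, and the matrix $(\alpha_{lk})$ is analytic and invertible.

Differentiate (10) in a threshold direction $\eta$ of subgroup $k$. This gives $\alpha_{lk}\partial_\eta P(\theta_k)\in T_l'+L$. By (9), $\partial_\eta P(\theta_k)\notin L$, and the spaces $(T_l'+L)/L$ are linearly independent. So each column of $(\alpha_{lk})$ has at most one nonzero entry. Invertibility and comparison of last entries in (10) show that it is a permutation matrix. Injectivity of $P$ and linear independence then make $\psi'$ a relabeling of $\psi$. This contradiction proves (i).

For (ii), the rank of $dF$ is constant outside a closed null set, and it is at most $N<d$. The constant rank theorem gives a fiber of positive dimension through every remaining point. $\square$

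**Proof of Theorem 2.** Take $\psi^0$ as in Theorem 1(i), with every edge of every $E_k$ present. The saturated multinomial log-likelihood exceeds $\ell_n(\psi^0)$ by $O_p(1)$. Comparing (2) at $\hat\psi$ and $\psi^0$ therefore has two consequences. First, $\hat\psi$ has at most $\sum_k|E_k|$ edges with probability tending to one. Second, the Kullback–Leibler divergence from the empirical table to the fitted table is $O_p(\ln n/n)$, so $F(\hat\psi)\to F(\psi^0)$ in probability.

The admissible parameters with at most $\sum_k|E_k|$ edges form a compact set. Theorem 1 thus gives $\hat\psi\to\psi^0$ in probability after relabeling. With probability tending to one, all true edges are then present in $\hat\psi$, and the edge count excludes any others. On this event, $\hat\psi$ is an interior local maximizer of $\ell_n$ in the model with known graphs. That model is a smooth multinomial family with nonsingular information, and Taylor expansion of the score gives the normal limit. $\square$

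**Lemma 4.** *Let all variables be binary, and let $|A|=q=4K+20$. For almost every $\psi_A$, the map from the extensions of $\psi_A$ to two further variables $i,j$ to the moments $(m_S)_{S\subset A\cup\{i,j\}}$ is injective, and its differential is injective everywhere.*

**Proof.** We use thresholds and correlations as coordinates and treat both assertions together. The symbol $\delta$ denotes either the difference between two extensions, or the derivative at one extension in a given direction.

We apply the following count. Let $\mathcal Z$ be a set of pairs $(\psi_A,y)$ with $y\in\mathbb R^\nu$, on which finitely many smooth functions vanish. Suppose that at each point of $\mathcal Z$, more than $\nu$ of these functions have linearly independent gradients. Then $\mathcal Z$ lies in finitely many manifolds of dimension smaller than that of $\psi_A$, and its projection to $\psi_A$ is null.

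*Step 1: one further variable $j$.* An extension consists of $\gamma_k=(\tau_{k,j},R_{k,jA})$ for $k\le K$. Let $y$ record two extensions, or an extension and a direction, so that $\nu=2K(q+1)$. Suppose that all $\delta m_S$ vanish but $\delta\gamma_k\ne0$ for some $k$. We work in this subgroup and suppress $k$.

Choose a five-element set $A_0\subset A$ such that $x=(\tau_j,R_{jA_0})\in\mathbb R^6$ satisfies $\delta x\ne0$. For $b\in A\setminus A_0$, put $x_b=(\tau_b,R_{bA_0})$. After discarding a null set of $\psi_A$, any six of these vectors are linearly independent, for every choice of $k$ and $A_0$.

Call a pair $\{b,c\}\subset A\setminus A_0$ *flat* if $\partial(\delta m_S)/\partial R_{k,bc}=0$ for $S=\{j,b,c\}$ and for all $S=\{j,a,b,c\}$ with $a\in A_0$. Here $y$ is held fixed. By (5), flatness means that $\delta$ annihilates the conditional probabilities of

$$\{Z_j\le\tau_j\}\quad\text{and}\quad\{Z_j\le\tau_j,\ Z_a\le\tau_a\},\quad a\in A_0,$$

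given $Z_b=\tau_b$ and $Z_c=\tau_c$.

Write $Z_j=\beta_bZ_b+\beta_cZ_c+\sigma e$, where $\sigma>0$ and $e$ is standard normal and independent of $(Z_b,Z_c)$. Consider the vector $(x-\beta_bx_b-\beta_cx_c)/\sigma$. Its first entry is the conditional threshold for $e$, and its other entries are the conditional covariances of $e$ with the $Z_a$. The first probability above is $\Phi$ of the first entry. Given that entry, each of the other probabilities has a positive derivative in the corresponding covariance. The conditional law of $Z_a$ does not involve the extension. Hence a flat pair satisfies

$$\delta(x/\sigma)=\delta(\beta_b/\sigma)\,x_b+\delta(\beta_c/\sigma)\,x_c.\tag{11}$$

The vector in (11) lies in $\mathrm{span}\{x,\delta x\}$, and it is nonzero. Indeed, if it were zero, both coefficients on the right would vanish. The identity

$$\sigma^{-2}=1+\mathrm{Var}\{(\beta_b/\sigma)Z_b+(\beta_c/\sigma)Z_c\}$$

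would then give $\delta\sigma=0$, and hence $\delta x=0$.

Three disjoint flat pairs would therefore give three linearly independent vectors in a space of dimension at most two. So deleting at most four variables from $A\setminus A_0$ removes all flat pairs. For each of the at least $\binom{q-9}2$ remaining pairs, choose a set $S$ that witnesses non-flatness. It contains no other pair from $A\setminus A_0$. The Jacobian of the chosen functions $\delta m_S$ with respect to the corresponding $R_{k,bc}$ is thus diagonal and invertible. Since

$$(q-9)(q-10)>(q-20)(q+1)=2\nu,$$

the count applies.

*Step 2: two further variables.* Suppose again that all $\delta m_S$ vanish. By Step 1, outside a null set of $\psi_A$, only the entries $R_{k,ij}$ can have nonzero $\delta$. Such configurations are described by $\nu=2K(q+2)$ coordinates.

Suppose that $\delta R_{k,ij}\ne0$. For every pair $\{b,c\}\subset A$, the conditional probability of $\{Z_i\le\tau_i,Z_j\le\tau_j\}$ given $Z_b=\tau_b$ and $Z_c=\tau_c$ has a positive derivative in $R_{k,ij}$. By (5), $\partial(\delta m_{\{i,j,b,c\}})/\partial R_{k,bc}\ne0$. These derivatives form an invertible diagonal Jacobian of size $\binom q2>\nu$, and the count applies again. $\square$

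**Proof of Theorem 3.** For $q$ binary variables and complete graphs, $(K+2D)D\le3q^4\le2^q$, because $q\ge24$. Let $\mathcal N$ be the union of the exceptional sets in Theorem 1(i) and Lemma 4.

Consider any extension of $\psi_A^0$ to $B=A\cup\{i,j\}$. Apply Theorem 1 to the moments within $A$, and Lemma 4 to the remaining moments. It follows that $(m_S)_{S\subset B}$ determines this extension up to relabeling, among all mixtures with at most $K$ subgroups. It also follows that the moment map has an injective differential there.

The extensions of $\psi_A^0$ in $\mathcal P_\lambda$ form a compact set, and so do their competitors in $\mathcal P_\lambda$. We claim that (4) holds on $B$ with one constant for all of them. Otherwise, there are pairs along which the ratio of the moment discrepancy to the distance tends to zero. Along a subsequence and after relabeling, both members converge to the same extension, by the uniqueness just shown. Their normalized differences then have a limit point of unit length in the kernel of the differential, which is impossible.

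This constant does not depend on $i$, $j$ or $p$. The $K$ components of $\psi_A^0$ are distinct. So when the right side of (4) is small enough, the optimal relabeling is determined on $A$ and is the same for every $\{i,j\}$. In the remaining case, (4) follows from boundedness of the parameters after enlarging $C$. This proves (4). Part (i) follows by taking $\lambda$ small enough for both mixtures.

By Hoeffding's inequality and a union bound over at most $p^{q+2}$ nonempty sets, with probability at least $1-\alpha$,

$$\max_{|S|\le q+2}|\hat m_S-m_S(\psi^0)|\le\sqrt{\{(q+2)\ln p+\ln(2/\alpha)\}/(2n)}.$$

By (3), the moments of $\tilde\psi$ and $\psi^0$ differ by at most twice this amount. Together with (4), this proves (ii).

For (iii), every column $\omega$ of $\Omega_k^0$ has $\|\omega\|_1\le M$. The true $j$th column is therefore feasible, and its estimate satisfies $\|\tilde\omega\|_1\le M$. Hence $\|R_k^0\tilde\omega-e_j\|_\infty\le2M\varepsilon$, and multiplying by $\Omega_k^0$ gives $\|\tilde\omega-\omega\|_\infty\le2M^2\varepsilon<\kappa/2$. Thresholding recovers the edges exactly. $\square$

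**Proof for Example 2.** Let $O_r(v)$ be spanned by the products obtained from $v_1\otimes\dots\otimes v_p$ by replacing at most $r$ factors with arbitrary vectors. At $R=I$, the tangent space lies in $O_2(v)$, and the second derivatives chosen in Lemma 1 lie in $O_3(v)$.

Take $v^{(1)},\dots,v^{(K)}$ to consist of the coordinate vectors indexed by the given words. Then $O_3(v^{(k)})$ and the $O_2(v^{(l)})$, $l\ne k$, are supported on disjoint Hamming balls, so their sum is direct. This is a maximal rank condition, invariant under rescaling the factors. It therefore also holds for some vectors of the form (6). This supplies the tuple needed in Lemma 3, which is the only place where Assumption 1 is used. $\square$

**Proof for Example 3.** Fix $k$ and a positive definite $q\times q$ matrix $\Gamma$. For $a<b$ in $A$, choose an edge $\{u_{ab},u_{ba}\}$ joining the two corresponding subgraphs. Consider the quadratic form

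$$\sum_{a\in A}\Gamma_{aa}z_a^2+2\sum_{a<b}\Gamma_{ab}z_{u_{ab}}z_{u_{ba}}+t\sum_{\{u,v\}}(z_u-z_v)^2+\sum_uz_u^2,$$

where the third sum runs over the edges within the subgraphs, and the fourth over the nodes outside them. Its matrix is supported on $E_k$ and the diagonal. On the vectors that are constant on each subgraph, the form reduces to $\Gamma\oplus I$. Hence it is positive definite for large $t$, and the covariance of $Z_A$ under this precision matrix tends to $\Gamma^{-1}$ as $t\to\infty$.

The semialgebraic map $\theta\mapsto R_A$ on $\Theta_{E_k}$ thus has a dense image among correlation matrices, and so its image has nonempty interior. By Sard's theorem and analyticity, it is a submersion outside a null set. The same then holds for $\psi\mapsto\psi_A$, and the preimage of $\mathcal N$ is null. $\square$
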